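\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\deaf}{deaf}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Short Proof of the F\"ugger--Nowak--Schwarz Lower Bounds\\
for Asymptotic and Approximate Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
F\"ugger, Nowak, and Schwarz proved lower bounds on the contraction rate of
deterministic asymptotic consensus algorithms in dynamic networks.
The rate is at least $1/(D+1)$ in every network model of $\alpha$-diameter~$D$
in which exact consensus is unsolvable.
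In models that contain certain graphs with deaf agents, it is at least $1/3$,
$1/2$, and $\sqrt[n-2]{1/2}$ for $n=2$, $n\geq3$, and $n\geq4$ agents,
respectively.
We derive all four bounds from one telescoping sum.

The original proof follows the set of all limits reachable from a configuration.
We follow one limit per communication graph: the one obtained by repeating that
graph forever.
The resulting proof is self-contained.
It needs no lemmas on valencies, no characterization of exact consensus
solvability, and no extension of the system model.
It also gives the corresponding bounds on the decision time of approximate
consensus, without a reduction.
\end{abstract}

\section{Introduction}

In {\em asymptotic consensus}, each of $n$ agents holds a value in~$\IR^d$ and
revises it from round to round.
All values must tend to the same point, which must lie in the convex hull of the
initial ones.
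In {\em approximate consensus}, the agents must instead decide on values at most
$\varepsilon$ apart, and in {\em exact consensus\/} they must all decide on the
same initial value.
The first two problems remain solvable in many networks that are too unreliable
for the third.

We ask how fast they can be solved by deterministic algorithms when an adversary
picks each round's directed communication graph from a set~$\N$, the
{\em network model}.

\medskip\noindent
{\bf Solvability and Algorithms.}
Charron-Bost, F\"ugger, and Nowak~\cite{CBFN15} showed that asymptotic consensus
is solvable exactly when every graph in~$\N$ has a root.
For $d=1$ they gave algorithms~\cite{CBFN16} with contraction rate at most
$\sqrt[n-1]{1/2}$ in all such models, at most $1/3$ if $n=2$, and at most $1/2$
if the graphs are {\em non-split}, meaning that every two agents share an
in-neighbor.

F\"ugger, Nowak, and Schwarz~\cite{FNS} proved that these rates are optimal, or
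nearly so, even among algorithms that have unbounded memory and whose outputs may
leave the convex hull of the received values.
Their main result consists of the four lower bounds in Table~\ref{tab:sum}.

\medskip\noindent
{\bf Contribution.}
We give a simpler proof of these four bounds, with the same hypotheses and
constants, in every dimension.

The proof in~\cite{FNS} studies the {\em valency\/} of a configuration~$C$, the
set of all limits that can be reached from it.
We keep only the finitely many points $v_K(C)$, where $v_K(C)$ is the limit
reached from~$C$ by repeating the graph~$K$ forever.
A round with graph~$K$ does not move this point, and the point depends only on
the states of the roots of~$K$.
Differences of such points therefore telescope along a chain of indistinguishable
configurations (Lemma~\ref{lem:chain}).
Each bound then follows by writing down a chain and counting its inner
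configurations.
Three parts of the original proof are no longer needed.

First, we never decompose a valency over successor configurations, show that its
diameter is attained on two of them, or compare valencies of different models
\cite[Lemmas~3--5]{FNS}.
Valencies occur only in the definition of the contraction rate.

Second, the bound $1/(D+1)$ in~\cite{FNS} obtains its initial configuration from
a strengthened form of the characterization of exact consensus by Coulouma,
Godard, and Peters~\cite{CGP15}; see \cite[Theorem~19 and Lemma~21]{FNS}.
Here Lemma~\ref{lem:chain} supplies the initial configuration as well as the
inductive step.
All we use about exact consensus is that a common root can flood its value.

Third, the bound $\sqrt[n-2]{1/2}$ in~\cite{FNS} uses a second system model, with
its own valencies and five further lemmas \cite[Section~6.1]{FNS}.
Here this bound and the bound $1/2$ are two cases of one theorem in the original
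model.

The argument also covers the lower bounds that \cite{FNS} derives from its main
result.
For asynchronous rounds with $1\leq f<n/2$ crashes it gives
$1/(\lceil n/f\rceil-1)$ in place of $1/(\lceil n/f\rceil+1)$
(Theorem~\ref{thm:crash}), and it applies directly to approximate consensus
(Theorem~\ref{thm:approx}).
We do not revisit the upper bounds or the topological results of~\cite{FNS}.

\begin{table}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
assumption on the network model & lower bound & in \cite{FNS} & here\\
\hline
$n=2$, contains $H_0,H_1,H_2$ & $1/3$ & Theorem 1 & Theorem~\ref{thm:two}\\
$n\geq3$, contains $\deaf(G)$ & $1/2$ & Theorem 2 & Theorem~\ref{thm:deaf}\\
$n\geq4$, contains $\Psi_1,\Psi_2,\Psi_3$ & $\sqrt[n-2]{1/2}$ & Theorem 3 &
  Theorem~\ref{thm:deaf}\\
exact consensus unsolvable, $\alpha$-diameter $D$ & $1/(D+1)$ & Theorem 5 &
  Theorem~\ref{thm:diam}\\
\hline
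\end{tabular}
\caption{Lower bounds on the contraction rate of deterministic algorithms.
Throughout the paper, statement numbers and comparisons refer to the arXiv
version of~\cite{FNS}.}
\label{tab:sum}
\end{table}

\medskip\noindent
{\bf Related work.}
The closest work is~\cite{FNS} itself.
The graph families, the $\alpha$-diameter, the chains of graphs, and the greedy
adversary come from there.
Eventually constant executions also appear there, as witnesses that two valencies
intersect.
Our observation is that the limits of these witnesses can carry the whole
induction.

The idea of tracking one outcome per canonical continuation is older.
Herlihy's lower bound for wait-free approximate agreement in shared
memory~\cite{Her91} tracks the {\em preference\/} of a process, the value it would
decide if it ran alone; see also Aspnes's notes~\cite{Asp}.
Our $v_K(C)$ is the same notion with the roots of~$K$ in place of a single
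process, and we keep the name.
Changing initial values one agent at a time is the classical argument of Fischer,
Lynch, and Paterson~\cite{FLP85}, which \cite{FNS} uses too.

Approximate consensus goes back to Dolev et al.~\cite{DLPSW86}.
Fekete proved lower bounds by chain arguments in synchronous
systems~\cite{Fek90}, and tight bounds for asynchronous rounds~\cite{Fek94}.
We thus do not claim the constant in Theorem~\ref{thm:crash} as new.
Hoest and Shavit~\cite{HS06} obtained the bases $3$ and $2$ for approximate
agreement with iterated immediate snapshots by topological means.
Recently, Aab, Melnyk, and Schmid~\cite{AMS26} proved lower bounds above $1/2$ in
non-split networks of higher dimension, for memoryless, anonymous,
coordinate-free algorithms.

\section{Dynamic System Model}\label{sec:model}

We use the model of~\cite{FNS}.
The agents are $[n]=\{1,\dots,n\}$ with $n\geq2$, and they may use their
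identities.
A {\em communication graph\/} is a directed graph~$G$ on~$[n]$ with all
self-loops, and $\In_i(G)$ is the set of in-neighbors of~$i$.
A {\em root\/} of~$G$ is an agent from which every agent can be reached.
A {\em network model\/} $\N$ is a nonempty set of communication graphs.

A {\em configuration\/} assigns a state to each agent.
An agent's initial state is determined by its initial value, and all combinations
of initial values in~$\IR^d$ are allowed.
The largest distance between two of them is the {\em initial diameter}.
In a round with graph~$G$, each agent computes its new state deterministically
from the states of its in-neighbors.
This turns a configuration~$C$ into its {\em successor}~$G.C$; after $m$ such
rounds we get $G^m.C$.
An {\em execution\/} is a sequence $C_0,G_1,C_1,G_2,\dots$ with $C_0$ initial,
$G_t\in\N$, and $C_t=G_t.C_{t-1}$.
Configurations that occur in executions are {\em reachable}.

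\subsection{Asymptotic Consensus}

The state of agent~$i$ contains an output $y^i\in\IR^d$, which starts as its
initial value.
An algorithm {\em solves asymptotic consensus in\/}~$\N$ if, in every execution,
all outputs converge ({\em Convergence\/}) to the same limit ({\em Agreement\/}),
which lies in the convex hull of the initial values ({\em Validity\/}).

The {\em valency\/} of a reachable configuration~$C$ is the set of limits of the
executions in which $C$ occurs.
Let $\delta_\N(C)$ be its diameter.
The {\em contraction rate\/} of the algorithm is
\[
\sup\ \limsup_{t\to\infty}\sqrt[t]{\delta_\N(C_t)}\enspace,
\]
where the supremum is over all executions.

If such an algorithm exists, then every $K\in\N$ has a root~\cite{CBFN15}.
Indeed, a graph without a root has two strongly connected components that no edge
enters.
Start one with the value~$0$ and the other with a value $x\neq0$, and repeat this
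graph.
Each component behaves as if all agents had its value, so it converges to that
value by Validity.
This contradicts Agreement.

\section{Preferences and Contraction Rate}\label{sec:pref}

Fix an algorithm that solves asymptotic consensus in~$\N$.
All configurations below are reachable.
For $K\in\N$, the {\em preference\/} $v_K(C)$ is the limit of the outputs along
$C,\,K.C,\,K^2.C,\dots$
We write $C\sim_K C'$ if every root of~$K$ has the same state in $C$ and~$C'$.

\begin{lemma}\label{lem:pref}
Let $K\in\N$.
(i) We have $v_K(K.C)=v_K(C)$.
(ii) If $C\sim_K C'$, then $v_K(C)=v_K(C')$.
(iii) If $C$ occurs in an execution whose initial values all equal~$x$, then
$v_K(C)=x$.
\end{lemma}
\begin{proof}
Statement (i) holds by definition, and (iii) by Validity.
For (ii), the in-neighbors of a root are roots.
Hence, as $K$ is repeated, each root goes through the same states from~$C$ as
from~$C'$.
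\end{proof}

In each application we choose a nonempty set $\M\subseteq\N$ and define the
{\em spread\/} of~$C$ as
\[
s(C)=\max_{G,H\in\M}\lVert v_G(C)-v_H(C)\rVert\enspace.
\]
Preferences of $C$ are limits of executions in which $C$ occurs, so
$s(C)\leq\delta_\N(C)$.

\begin{lemma}\label{lem:chain}
If $C^0\sim_{K_1}C^1\sim_{K_2}\cdots\sim_{K_q}C^q$ with $q\geq1$ and
$K_1,\dots,K_q\in\M$, then
\[
\lVert v_{K_1}(C^0)-v_{K_q}(C^q)\rVert\leq s(C^1)+\dots+s(C^{q-1})\enspace.
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:pref}(ii) gives $v_{K_r}(C^{r-1})=v_{K_r}(C^r)$ for all~$r$.
Thus
\[
v_{K_1}(C^0)-v_{K_q}(C^q)
=\sum_{r=1}^{q-1}\big(v_{K_r}(C^r)-v_{K_{r+1}}(C^r)\big)\enspace,
\]
and the $r$th term has norm at most $s(C^r)$.
\end{proof}

Applied to initial configurations, the lemma starts a slow execution.

\begin{lemma}\label{lem:rate}
Let $k\geq1$.
Assume that no agent is a root of all graphs in~$\M$, and that every~$C$ has a
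successor $G.C$, with $G\in\N$, such that $s(G.C)\geq s(C)/k$.
Then, for every $\Delta>0$, some execution with initial diameter~$\Delta$
satisfies
\begin{equation}\label{eq:slow}
s(C_t)\geq\frac{\Delta}{(n-1)\,k^t}\qquad\text{for all }t\geq0\enspace.
\end{equation}
In particular, the contraction rate is at least $1/k$.
\end{lemma}
\begin{proof}
Pick $x$ with $\lVert x\rVert=\Delta$.
For $0\leq r\leq n$, let $C^r$ be the initial configuration in which agents
$1,\dots,r$ have value~$x$ and the others have value~$0$.
For $r\in[n]$, pick a graph $K_r\in\M$ of which $r$ is not a root.
Then $C^0\sim_{K_1}\cdots\sim_{K_n}C^n$, and Lemmas~\ref{lem:pref}(iii)
and~\ref{lem:chain} give $\Delta\leq s(C^1)+\dots+s(C^{n-1})$.
Start in the configuration with the largest term, and always move to a successor
of largest spread.
\end{proof}

\section{Bound for Two Agents}

An agent is {\em deaf\/} in a graph if its only in-neighbor is itself.
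For $n=2$, let $H_0$ be the complete graph, and for $i\in\{1,2\}$ let $H_i$ be the
graph in which $i$ is deaf and the other agent is not.

\begin{theorem}\label{thm:two}
If $n=2$ and $\N$ contains $H_0$, $H_1$, and $H_2$, then every asymptotic
consensus algorithm for~$\N$ has contraction rate at least~$1/3$.
\end{theorem}
\begin{proof}
Take $\M=\{H_1,H_2\}$.
The only root of $H_1$ is~$1$, and the only root of $H_2$ is~$2$.
Agent~$2$ hears both agents in $H_1$ and~$H_0$, and agent~$1$ hears both in $H_0$
and~$H_2$.
So, for every~$C$,
\[
H_1.C\sim_{H_1}H_1.C\sim_{H_2}H_0.C\sim_{H_1}H_2.C\sim_{H_2}H_2.C\enspace.
\]
Lemmas~\ref{lem:pref}(i) and~\ref{lem:chain} give
$s(C)\leq s(H_1.C)+s(H_0.C)+s(H_2.C)$.
Apply Lemma~\ref{lem:rate} with $k=3$.
\end{proof}

\section{Bounds for Non-split and Rooted Models: Three Deaf Agents}

Given a communication graph~$G$, let $F_i$ be the graph obtained by deleting all
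edges into~$i$ other than its self-loop, and let $\deaf(G)=\{F_1,\dots,F_n\}$.

\begin{theorem}\label{thm:deaf}
Let $n\geq3$, let $m\geq1$ be an integer, and let $G$ be a communication graph in
which every directed path from one of the agents $1,2,3$ to another has length at
least~$m$.
If $\N$ contains $F_1$, $F_2$, and~$F_3$, then every asymptotic consensus
algorithm for~$\N$ has contraction rate at least $\sqrt[m]{1/2}$.
\end{theorem}

Every graph $G$ qualifies with $m=1$.
This gives the bound $1/2$ for models that contain $\deaf(G)$.
Taking $G$ complete covers the model of all non-split graphs.

For $n\geq4$, let $G$ consist of the self-loops and the edges
\[
\{1,2,3\}\to4\to5\to\dots\to n\to\{1,2,3\}\enspace.
\]
Then $F_1,F_2,F_3$ are the graphs $\Psi_1,\Psi_2,\Psi_3$ of~\cite{FNS}, and we can
take $m=n-2$.
This gives the bound $\sqrt[n-2]{1/2}$ for models that contain them, such as the
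model of all rooted graphs.

\begin{proof}[Proof of Theorem~\ref{thm:deaf}]
Take $\M=\{F_1,F_2,F_3\}$ and $\Delta>0$.
It suffices to construct an execution with initial diameter~$\Delta$ and
\begin{equation}\label{eq:deaf}
s(C_{km+m-1})\geq\Delta/2^k\qquad\text{for all }k\geq0\enspace.
\end{equation}
Each $F_i\in\M$ has a root, which can only be its deaf agent~$i$.
We use that differences travel along at most one edge of~$G$ per round:
\begin{itemize}
\item[$(*)$] Suppose that each agent outside a set $X$ has the same state in $C$
and~$C'$, and the same in-neighbors in $F,F'\in\M$.
Then each agent at distance greater than~$t$ from~$X$ in~$G$ has the same state in
$F^t.C$ and $(F')^t.C'$.
\end{itemize}
This follows by induction on~$t$, because an agent at distance greater than $t+1$
lies outside~$X$ and its in-neighbors are at distance greater than~$t$.

Let agent~$1$ start with a value $x$ of norm~$\Delta$ and all others with~$0$, and
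apply $F_1$ for $m-1$ rounds.
Agent~$1$, being deaf, is in the same state as if all had started with~$x$.
By~$(*)$ with $X=\{1\}$, agent~$2$ is in the same state as if all had started
with~$0$.
Lemma~\ref{lem:pref} gives $v_{F_1}(C_{m-1})=x$ and $v_{F_2}(C_{m-1})=0$, which
proves \eqref{eq:deaf} for $k=0$.

To continue from a configuration~$C$, write $\{1,2,3\}=\{i,j,\ell\}$ such that
$F_i$ and $F_j$ attain the maximum in $s(C)$.
Set $A=F_i^m.C$ and $B=F_j^m.C$.
The configurations $F_i.C$ and $F_j.C$ agree outside $X=\{i,j\}$.
By~$(*)$ with $t=m-1$, agent~$\ell$ has the same state in $A$ and~$B$, so
\[
A\sim_{F_i}A\sim_{F_\ell}B\sim_{F_j}B\enspace.
\]
Lemmas~\ref{lem:pref}(i) and~\ref{lem:chain} give $s(C)\leq s(A)+s(B)$.
Use the next $m$ rounds to move to whichever of $A$ and~$B$ has the larger spread.
\end{proof}

\section{General Bound when Exact Consensus is Unsolvable}

\begin{definition}[\cite{CGP15,FNS}]
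Write $G\,\alpha_K\,H$ if $\In_i(G)=\In_i(H)$ for every root~$i$
of~$K$.\footnote{In \cite{FNS} the condition is written
$\In_{R(K)}(G)=\In_{R(K)}(H)$, with $R(K)$ the set of roots, and is applied agent
by agent (proof of Lemma~20).
It cannot mean equality of the unions alone: the model $\{H_0,H_1,H_2\}$ would
then have $D=1$, whereas \cite{FNS} states $D=2$ and the rate $1/3$ is achievable.}
The {\em $\alpha$-diameter\/} of a network model~$\M$ is the least $D\geq1$ such
that all $G,H\in\M$ are joined by a chain
\[
G=L_0\ \alpha_{K_1}\ L_1\ \alpha_{K_2}\ \cdots\ \alpha_{K_q}\ L_q=H
\]
with $q\leq D$ and all $L_r,K_r\in\M$.
It is $\infty$ if there is no such~$D$.
\end{definition}

The next theorem is \cite[Theorem~5]{FNS} when $\M=\N$.
Allowing subsets gives \cite[Corollary~23]{FNS}.

\begin{theorem}\label{thm:diam}
Let $\M\subseteq\N$ be a network model of $\alpha$-diameter~$D$ in which exact
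consensus is unsolvable.
Then every asymptotic consensus algorithm for~$\N$ has contraction rate at least
$1/(D+1)$.
\end{theorem}
\begin{proof}
The claim is trivial for $D=\infty$, so let $D$ be finite.
No agent is a root of all graphs in~$\M$.
Otherwise, flooding its initial value would inform a new agent in every round
until all are informed, and all could decide on this value after $n-1$ rounds.

Given $C$, let $G,H\in\M$ attain the maximum in $s(C)$, and join them by a chain
as in the definition.
Then
\[
G.C\sim_G L_0.C\sim_{K_1}L_1.C\sim_{K_2}\cdots\sim_{K_q}L_q.C\sim_H H.C\enspace.
\]
Lemmas~\ref{lem:pref}(i) and~\ref{lem:chain} give
$s(C)\leq s(L_0.C)+\dots+s(L_q.C)$.
The sum has at most $D+1$ terms, so Lemma~\ref{lem:rate} applies with $k=D+1$.
\end{proof}

This completes the proof of the bounds in Table~\ref{tab:sum}.

\section{Bound for Asynchronous Rounds with Crashes}

In an asynchronous system with up to $f$ crashes, a round-based algorithm waits
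for $n-f$ messages per round.
As in~\cite{FNS}, we represent this by the network model $\N_A$ of all
communication graphs in which every agent has at least $n-f$ in-neighbors.

The chains used so far begin and end with a trivial link.
In $\N_A$ these two links can do useful work, which saves two terms compared to
\cite[Theorem~6]{FNS}.

\begin{theorem}\label{thm:crash}
Let $1\leq f<n/2$.
Every asymptotic consensus algorithm for $\N_A$ has contraction rate at least
$1/(\lceil n/f\rceil-1)$.
\end{theorem}
\begin{proof}
Split $[n]$ into $p=\lceil n/f\rceil\geq3$ nonempty blocks of size at most~$f$.
For a block~$B$, define $K_B\in\N_A$ by $\In_i(K_B)=([n]\setminus B)\cup\{i\}$.
Its roots are the agents outside~$B$.
Let $\M$ consist of these $p$ graphs, which have no common root.

Given $C$, number the blocks $B_1,\dots,B_p$ and write $K_r=K_{B_r}$, in such a
way that $K_1$ and $K_p$ attain the maximum in $s(C)$.
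For $0\leq r\leq p$, let $L_r\in\N_A$ give the agents of $B_1\cup\dots\cup B_r$
their in-neighbors in~$K_p$, and all other agents their in-neighbors in~$K_1$.
Agents outside $B_r$ have the same in-neighbors in $L_{r-1}$ and~$L_r$, so
\[
K_1.C=L_0.C\sim_{K_1}L_1.C\sim_{K_2}\cdots\sim_{K_p}L_p.C=K_p.C\enspace.
\]
Lemmas~\ref{lem:pref}(i) and~\ref{lem:chain} give
$s(C)\leq s(L_1.C)+\dots+s(L_{p-1}.C)$.
Apply Lemma~\ref{lem:rate} with $k=p-1$.
\end{proof}

For $d=1$ this equals the upper bound of Fekete~\cite{Fek94} listed in
\cite[Table~1]{FNS}.

\section{Approximate Consensus}

Now the agents are given a tolerance $\varepsilon>0$ and a bound $\Delta$ on the
initial diameter, and we consider only executions that respect this bound.
An algorithm {\em solves approximate consensus\/} if, in each of them, every agent
eventually records an irrevocable decision in its state ({\em Termination\/}), any
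two decisions are at most $\varepsilon$ apart ({\em $\varepsilon$-Agreement\/}),
and all decisions lie in the convex hull of the initial values
({\em Validity\/}).
The {\em decision time\/} of an execution is the least~$T$ such that all agents
have decided in~$C_T$.

\begin{theorem}\label{thm:approx}
Let $0<\varepsilon<\Delta$.
Every approximate consensus algorithm for~$\N$ has an execution with initial
diameter~$\Delta$ whose decision time is at least
\begin{itemize}
\item[(a)] $\lceil\log_3\frac{\Delta}{\varepsilon}\rceil$, if $\N$ is as in
Theorem~\ref{thm:two};
\item[(b)] $m\lceil\log_2\frac{\Delta}{\varepsilon}\rceil$, if $\N$ is as in
Theorem~\ref{thm:deaf};
\item[(c)] $\lceil\log_{D+1}\frac{\Delta}{(n-1)\varepsilon}\rceil$, if $\N$ is as
in Theorem~\ref{thm:diam} and $D$ is finite.
\end{itemize}
\end{theorem}
\begin{proof}
Every $K\in\N$ has a root, by the argument of Section~\ref{sec:model} with
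$\lVert x\rVert=\Delta>\varepsilon$.
Redefine $v_K(C)$ as the decision of the lowest-numbered root of~$K$ along
$C,\,K.C,\,K^2.C,\dots$
Lemma~\ref{lem:pref} holds with the same proof.
The constructions behind \eqref{eq:slow} and~\eqref{eq:deaf} use no other property
of preferences, and only the initial values $0$ and~$x$, so they remain valid.

If all agents have decided in~$C$, then every preference of~$C$ is one of these
decisions, and hence $s(C)\leq\varepsilon$.
Now (a) and (c) follow from~\eqref{eq:slow} with $k=3$ and $k=D+1$.
For~(b), take $k=\lceil\log_2\frac{\Delta}{\varepsilon}\rceil-1\geq0$
in~\eqref{eq:deaf}.
Then $s(C_{km+m-1})>\varepsilon$, so the decision time is at least $(k+1)m$.
\end{proof}

This implies Theorems 8--11 and Corollary~25 of~\cite{FNS}, which are trivial when
$\varepsilon\geq\Delta$ or $D=\infty$.

\section{Conclusions}

The lower bounds of F\"ugger, Nowak, and Schwarz follow from two properties of the
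limit obtained by repeating one graph: a round with that graph preserves it, and
the roots of that graph determine it.
These properties give one inequality for chains of configurations, and the
constant in each bound is the number of inner configurations in a chain.
Decision values have the same two properties, so one proof serves both asymptotic
and approximate consensus.
The argument does not close the gap between $\sqrt[n-2]{1/2}$ and
$\sqrt[n-1]{1/2}$ for the model of all rooted graphs in dimension one.

\end{document}
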